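# OPTIMAL RUN SIZES FOR MINIMIZING LINEARLY TRANSMITTED VARIANCE IN QUALITY ENGINEERING

Claude

*Autonomous unpublished manuscript*

A response has an arbitrary mean and depends linearly on $r$ noise factors, with coefficients that are affine in $q<r$ control factors. In an experiment, all factors may be set freely and the response is read without error. How many runs are needed to find a control setting whose expected variance is at most $1+\varepsilon$ times the least possible, where $0<\varepsilon\le1$? For single-stage experiments we find the minimax number exactly. A randomized crossed array attains it, so no combined array saves even one run. For sequential experiments we find it up to absolute constants. Repeated compounding of the noise factors attains this order, and can save a factor of order $q$. The sequential lower bounds hold for arbitrary adaptive linear measurements, and so also give the order of the number of such measurements needed to solve a least squares problem.

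*AMS 2020 subject classifications.* Primary 62K25; secondary 62L05, 62C20, 68Q17.

*Key words and phrases.* Combined array, compound noise, crossed array, least squares, PERMIA, query complexity, robust parameter design.

**1. Introduction.** We determine how much experimentation is needed to make a process insensitive to noise. In the closeness-to-target problem of León, Shoemaker and Kacker (1987) and Box (1988), the mean response $f(x,z)$ depends on a signal factor $x$ and on control factors $z$, while the variance $g(z)$ depends on $z$ alone. One finds a minimizer $z_0$ of $g$, and then uses $x$ to put the mean on target. Carroll and Hall (1990) asked how well this can be done when $f$ is unknown. They considered one control factor, a design chosen in advance, and noise which the experimenter cannot influence.

The experiments which prompted that work, those of Taguchi and Wu (1985), have many control factors, and the noise is varied deliberately. Their size has long been disputed; see Nair (1992). Taguchi's *crossed array* pairs every row of an inner array of control settings with every row of an outer array of noise settings. Welch, Yu, Kang and Sacks (1990) and Shoemaker, Tsui and Wu (1991) proposed saving runs by means of a *combined array*, which has no product structure. Taguchi's own economy was to *compound* the noise factors into a few extreme conditions. We compare these proposals with the best that any experiment can do.

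We use the usual model with control-by-noise interactions [Myers, Khuri and Vining (1992)], leaving the mean unrestricted:

$$Y=f(x,z)+w^Ta(z),\qquad a(z)\equiv\gamma+\Delta z. \tag{1.1}$$

Here $z\in\mathbb R^q$, the noise factors form the vector $w\in\mathbb R^r$, and $f$, $\gamma$ and the $r\times q$ matrix $\Delta$ are unknown. In production $w$ has zero mean and identity covariance, so the variance is $g(z)=\|a(z)\|^2$. Put $g_0\equiv g(z_0)=\min g$. For example, $Y$ might be the output of a circuit simulator, $z$ a few nominal dimensions, and $w$ the many small deviations which arise in manufacture.

A *run* reveals $Y$ at a chosen $(x,z,w)$. A possibly randomized experiment, together with its recommended setting $\hat z$, is called *$\varepsilon$-efficient* if

$$Eg(\hat z)\le(1+\varepsilon)g_0\qquad\text{for all } f,\gamma,\Delta. \tag{1.2}$$

We do not count the later adjustment of $x$, which is a search for a root in one variable, carried out at $w=0$. Let $N_1$ be the least number of runs in an $\varepsilon$-efficient *single-stage* experiment, whose runs are all chosen before any response is seen. Let $N_{\rm seq}$ be the least number when each run may depend on earlier responses. Unless otherwise stated, $1\le q<r$ and $0<\varepsilon\le1$. The letters $c,C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants.

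In Section 2 we prove that

$$N_1=(q+1)\left(q+2+\left\lceil\frac{q(r-q-1)}{q+\varepsilon(r-q)}\right\rceil\right)\asymp q\min(r,\,q/\varepsilon), \tag{1.3}$$

and that a crossed array attains this number. The result is not a count of parameters, since $N_1$ can be far smaller than the number $qr$ of interactions.

A simple calculation suggests that sequential experiments can do better. The gradient of $g$ is $2\Delta^Ta(z)$. About $r$ runs at the current control setting reveal $a(z)$. If the noise is then held at the single compound setting $w=a(z)$ while the control factors are varied, about $2q$ further runs reveal the gradient. Its cost is therefore of order $q+r$, rather than $qr$. In Sections 3 and 4 we prove that

$$N_{\rm seq}\asymp q^2+\min\left\{\frac q\varepsilon,\ \ r+\frac{r\log(1/\varepsilon)}{\log(2r/q)},\ \ qr\right\}. \tag{1.4}$$

For instance, when $r=q^2$ and $\varepsilon=1/q$, the best single-stage experiment needs order $q^3$ runs, and the best sequential one order $q^2$. Section 5 shows that this gain is impossible if the noise cannot be set.

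The principal difficulty lies in the lower bound in (1.4). A response is a real number, known exactly, so we cannot argue by counting bits. We obtain the term $q^2$ from plurisubharmonicity of the log determinant. We obtain the logarithmic term from a property of $D$-optimal designs.

The scope of these results should be kept in mind. Our upper bounds need model (1.1), continuous factor levels and responses free of experimental error, as in a computer experiment. Our lower bounds persist in any larger model. They do not rule out savings when most interactions are known to vanish, which is a common reason for using a combined array.

Earlier comparisons of crossed and combined arrays have mostly concerned estimable effects, particular processes or space-filling properties; see Shoemaker, Tsui and Wu (1991), Kunert, Auer, Erdbrügge and Ewers (2007) and Joseph, Gu, Ba and Myers (2019). Hou (2002) gave conditions under which a fixed compound noise factor succeeds.

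The closest mathematical work is in randomized linear algebra. A crossed array is a "sketch" of a least squares problem, in the sense of Sarlós (2006). For the risk of sketches and their optimality within that class, see Dobriban and Liu (2019), Sridhar, Pilanci and Özgür (2020) and Epperly and Webber (2026). Clarkson and Woodruff (2009) proved a related lower bound on the memory of streaming algorithms. What (1.3) adds is exact optimality among all single-stage designs.

Lower bounds for adaptive methods have been given by Braverman, Hazan, Simchowitz and Woodworth (2020) and Dereziński, Epperly and Meyer (2026). They count matrix-vector products, and so cannot yield more than order $q$ runs. Rashtchian, Woodruff and Zhu (2020) studied scalar bilinear queries, with a quadratic bound for rank over finite fields. We are not aware of an earlier bound of order $q^2$ for solving linear systems from adaptive real linear measurements.

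**2. Single-stage design case.** For $m\le r$, let $S$ be an $m\times r$ matrix drawn uniformly from those with orthonormal rows. Hold $x$ fixed. Cross the inner array $0,e_1,\dots,e_q$, where the $e_j$ are the coordinate vectors, with the outer array formed by $0$ and the rows of $S$. This takes $(q+1)(m+1)$ runs. Differencing removes $f$ and reveals $S\gamma$ and $S\Delta$. Let $\hat z$ minimize $\|Sa(z)\|^2$.

Define $R(r)\equiv0$, and for $m<r$ put

$$R(m)\equiv\frac{q(r-m)}{(r-q)(m-q-1)}\quad\text{if } m\ge q+2,\qquad R(m)\equiv\infty\quad\text{otherwise}.$$

**THEOREM 2.1.** *Let $0\le m\le r$.*

(i) *If $R(m)<\infty$, the crossed array satisfies $Eg(\hat z)\le\{1+R(m)\}g_0$ for all $f,\gamma,\Delta$.*

(ii) *If $\varepsilon<R(m)$, no single-stage experiment with fewer than $(q+1)(m+2)$ runs is $\varepsilon$-efficient, even if $f$ is known to be affine.*

REMARK 2.1. It follows that $N_1=(q+1)(m+1)$, where $m$ is the least integer with $R(m)\le\varepsilon$. Solving for $m$ gives (1.3). Part (i) is a calculation familiar from the work on sketches cited above, and is included for completeness.

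REMARK 2.2. An arbitrary mean costs no more runs than an affine one. No smoothness of $f$ is needed.

Randomization of the design is indispensable.

**THEOREM 2.2.** *An $\varepsilon$-efficient single-stage experiment with nonrandom runs has at least $(q+1)(r+1)$ of them.*

REMARK 2.3. This is the size of the complete crossed array, $m=r$, which finds $z_0$ exactly. For $q=10$, $r=1000$ and $\varepsilon=0.1$ it is 11,011, whereas $N_1=1133$.

Throughout, write $\rho\equiv a(z_0)$, and let the columns of $\Phi$ be an orthonormal basis for the range of $\Delta$. Then $\Phi^T\rho=0$, and

$$a(z)=\rho+\Phi e(z),\qquad g(z)=g_0+\|e(z)\|^2,\qquad e(z)\equiv\Phi^Ta(z). \tag{2.1}$$

A superscript $+$ denotes the Moore–Penrose inverse.

PROOF OF THEOREM 2.1. The case $m=r$ is trivial, and part (ii) for $m<q$ follows from the case $m=q$. So assume $q\le m<r$.

Almost surely $S\Phi$ has full column rank, and $e(\hat z)=-(S\Phi)^+S\rho$. This vanishes if $\rho=0$. Suppose $\rho\ne0$ and $\Delta$ has rank $q$. By rotation invariance we may instead fix $S$, give $\Delta$ independent $N(0,1)$ entries, and let $\rho/\|\rho\|$ be uniform on the unit sphere orthogonal to its range. Let $\Delta_1\equiv S\Delta$, and let $\Delta_2$ consist of the other $r-m$ rows of $\Delta$ in an orthonormal basis extending the rows of $S$. Then

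$$E\frac{\|(S\Phi)^+S\rho\|^2}{\|\rho\|^2}
=\frac{E\operatorname{tr}(\Phi^TS^TS\Phi)^{-1}-q}{r-q}
=\frac{E\operatorname{tr}\{(\Delta_1^T\Delta_1)^{-1}\Delta_2^T\Delta_2\}}{r-q}=R(m). \tag{2.2}$$

The last step uses independence of $\Delta_1$ and $\Delta_2$, and the fact that each diagonal element of $(\Delta_1^T\Delta_1)^{-1}$ is distributed as $1/\chi^2_{m-q+1}$. It is valid also when $R(m)=\infty$. If $\Delta$ has smaller rank, that rank replaces $q$ and the value decreases. This proves (i).

We prove (ii) by bounding a Bayes risk, in three steps. Let $\theta\in\mathbb R^q$ and $\omega\equiv(\beta_0,\beta,\Delta)$ have independent $N(0,1)$ entries. Given these, let $\xi$ be standard normal on the orthogonal complement of the range of $\Delta$. Let $t$ be independent of all these variables and uniform on the ball of radius $B$ in $\mathbb R^q$. For $\eta>0$ put

$$f(x,z)\equiv x+\beta_0+\beta^Tz,\qquad\zeta\equiv\xi-\Delta t,\qquad\gamma\equiv\eta\zeta-\Delta\theta.$$

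If $\hat z=\theta+\eta\hat t$, the loss $g(\hat z)/g_0-1$ equals

$$\ell(\hat t;\Delta,\zeta)\equiv\frac{\|\zeta+\Delta\hat t\|^2}{\min_u\|\zeta+\Delta u\|^2}-1=\frac{\|\Delta(\hat t-t)\|^2}{\|\xi\|^2}.$$

An $\varepsilon$-efficient experiment has $E\ell\le\varepsilon$. Condition on its randomization, so that the runs $(x_i,z_i,w_i)$, $1\le i\le N$, are fixed, and disclose $\theta$. The responses satisfy

$$Y_i-x_i=\beta_0+\beta^Tz_i+w_i^T\Delta(z_i-\theta)+\eta w_i^T\zeta.$$

Write the vector of right-hand sides as $X\omega+\eta W\zeta$, and define $\mathscr W_\theta\equiv\{W^T\alpha:X^T\alpha=0\}\subseteq\mathbb R^r$.

*Step 1: $\dim\mathscr W_\theta\le m$ for almost all $\theta$.* If $X^T\alpha=0$ and $w=W^T\alpha$, then

$$\sum_i\alpha_i(1,z_i^T)=0,\qquad\sum_i\alpha_iw_i(1,z_i^T)=w(1,\theta^T). \tag{2.3}$$

Suppose $\dim\mathscr W_\theta\ge m+1$ at $q+1$ affinely independent points $\theta$. The corresponding matrices $w(1,\theta^T)$ span a space of dimension at least $(q+1)(m+1)$. The second identity in (2.3) shows that the vectors $(1,z_i^T)$ span $\mathbb R^{q+1}$. The first identity therefore confines $\alpha$ to a space of dimension $N-q-1$, which does not depend on $\theta$. Hence $N\ge(q+1)(m+2)$, contrary to hypothesis. The exceptional values of $\theta$ thus lie in a hyperplane.

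*Step 2: Reduction to an outer array.* Fix a nonexceptional $\theta$. Choose $S$ with $m$ orthonormal rows whose span contains $\mathscr W_\theta$. We have

$$X\omega+\eta W\zeta=X\omega_\eta+\eta(I-XX^+)W\zeta,\qquad\omega_\eta\equiv\omega+\eta X^+W\zeta.$$

The row space of $(I-XX^+)W$ is $\mathscr W_\theta$, so the data are a function of $(\omega_\eta,S\zeta)$.

Since $(\omega,\zeta)$ has a density, the law of $(\omega_\eta,\zeta)$ converges to that of $(\omega,\zeta)$ in total variation as $\eta\to0$. Let $\Delta_\eta$ be the matrix component of $\omega_\eta$. Almost surely $(\zeta,\Delta)$ has full column rank, and so $\|\zeta+\Delta_\eta u\|/\|\zeta+\Delta u\|\to1$ uniformly in $u$. For fixed $T$ it follows that

$$\sup_u|T\wedge\ell(u;\Delta_\eta,\zeta)-T\wedge\ell(u;\Delta,\zeta)|\to0.$$

The lower limit of the conditional risk is therefore at least $b(B,T)$, the Bayes risk for loss $T\wedge\ell$ when $(\omega,S\zeta)$ is observed. By rotation invariance this number does not depend on $S$. Fatou's lemma gives $\varepsilon\ge b(B,T)$.

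*Step 3: Evaluation of the bound.* Put

$$d\equiv-(S\Delta)^+S\xi,\qquad h\equiv S\xi+S\Delta d.$$

Then $S\zeta=h-S\Delta(t+d)$. Any estimator can therefore be written $\hat t=t+d+u$, with $u$ a function of $(\omega,h,t+d)$. As $B\to\infty$, the total variation distance between the laws of $(\omega,\xi,t+d)$ and $(\omega,\xi,t)$ tends to zero. Consequently

$$\varepsilon\ge E\inf_uE\left\{T\wedge\frac{\|\Delta(d+u)\|^2}{\|\xi\|^2}\,\Big|\,\Delta,h\right\}.$$

As $T\to\infty$, the infimum increases to the infimum without truncation. To see this, take approximate minimizers, pass to a subsequence which converges or tends to infinity, and use Fatou's lemma.

Finally, $S^Th$ is the projection of $\xi$ onto $\operatorname{range}(S^T)\cap\operatorname{range}(\Delta)^\perp$, and $d$ is a linear function of $\xi$ vanishing on that subspace. Reflection of $\xi$ in the subspace preserves its conditional law, its length and $h$, and reverses $d$. By the parallelogram law the untruncated infimum is attained at $u=0$. Monotone convergence and (2.2) give $\varepsilon\ge R(m)$. □

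PROOF OF THEOREM 2.2. With fewer runs, some nonzero function $\beta_0'+\beta'^Tz+w^T(\gamma'+\Delta'z)$ vanishes on the design. We may assume $(\gamma',\Delta')\ne0$, for otherwise we multiply the function by the first coordinate of $w$. Adding any multiple $s$ of it to (1.1) leaves the data unchanged.

If $\Delta'\ne0$, choose $\theta$ with $\|\gamma'+\Delta'\theta\|^2>(1+\varepsilon)\|\gamma'\|^2$. Take $\Delta$ of rank $q$ and $\gamma=-\Delta\theta$. Then (1.2) forces $\hat z=\theta$ almost surely. But for large $s$ the altered model has $g(\theta)>(1+\varepsilon)g(0)$.

If $\Delta'=0$, take $\gamma=0$ and $\Delta$ of rank $q$ with $\gamma'$ in its range. The models with $s=0$ and $s=1$ both have $g_0=0$, attained at different unique points. In either case (1.2) fails. □

**3. Sequential design case.** Two small crossed arrays serve as building blocks. For any $z$ and any $m\times r$ matrix $S$, we can find $Sa(z)$ in $m+1$ runs. For any $w$, we can find $\Delta^Tw$ in $2(q+1)$ runs, by crossing the inner array with $\{0,w\}$.

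Begin with a pilot crossed array. Its outer matrix $S_*$ has

$$m_*\equiv\lceil C_*\{q+\log(1/\varepsilon)\}\rceil$$

rows, with independent $N(0,1/m_*)$ entries, where $C_*$ is a large absolute constant. Let $z_*$ minimize $\|S_*a(z)\|^2$, and put $H\equiv(S_*\Delta)^TS_*\Delta$.

A *cycle* of length $K$ starts from a control setting $y_0$ and a known vector $a_*\in\mathbb R^r$. For $k=0,\dots,K-1$, draw a fresh matrix $S_k$ with $m_k\equiv64q2^k$ rows and independent $N(0,1/m_k)$ entries, and put

$$w_k\equiv a_*+S_k^TS_k\{a(y_k)-a_*\},\qquad y_{k+1}\equiv y_k-H^+\Delta^Tw_k. \tag{3.1}$$

Thus $w_k$ is a compound noise setting, revised at each step. A cycle takes at most $Cq2^K$ runs. Starting from $z_*$, we use one of two plans.

(a) Perform one cycle, with $a_*=0$ and $4/\varepsilon\le2^K<8/\varepsilon$.

(b) Perform $\lceil\log(4/\varepsilon)/\log(2r/q)\rceil$ successive cycles, with $2r/q\le2^K<4r/q$. At the start of each, find $a_*=a(y_0)$ in $r+1$ runs.

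Let $y$ be the last setting reached. Put $\hat z\equiv y$ if $\|S_*a(y)\|^2\le2\|S_*a(z_*)\|^2$, and $\hat z\equiv z_*$ otherwise. This check uses only the pilot data.

**THEOREM 3.1.** *If $C_*$ is sufficiently large, both plans are $\varepsilon$-efficient. Including the pilot, plan* (a) *uses at most $C(q^2+q/\varepsilon)$ runs, and plan* (b) *at most*

$$C\{q^2+r+r\log(1/\varepsilon)/\log(2r/q)\}.$$

REMARK 3.1. The complete crossed array uses at most $4qr$ runs. Choosing the cheapest of the three experiments gives the upper bound in (1.4). No condition is imposed on the rank or conditioning of $\Delta$.

REMARK 3.2. Recursion (3.1) combines known devices. These are preconditioning by a sketch [Rokhlin and Tygert (2008), Pilanci and Wainwright (2016)], variance reduction about a reference point [Johnson and Zhang (2013)], and geometrically growing batches [Frostig, Ge, Kakade and Sidford (2015)]. The saving in runs comes from compounding, which makes step $k$ cost order $m_k+q$ rather than $m_kq$.

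PROOF OF THEOREM 3.1. The pilot takes at most $C\{q^2+q\log(1/\varepsilon)\}$ runs. The stated counts follow, because $\log(1/\varepsilon)\le1/\varepsilon$ and $q\le2r/\log(2r/q)$.

For efficiency we may assume $\Delta\ne0$. We use the following fact [Davidson and Szarek (2001)]. The singular values of an $m\times d$ standard normal matrix, $m\ge d$, lie in the interval

$$m^{1/2}\pm(d^{1/2}+s), \tag{3.2}$$

each endpoint being violated with probability at most $e^{-s^2/2}$.

Let $\mathscr G$ be the event that $0.9\|u\|^2\le\|S_*u\|^2\le1.1\|u\|^2$ for all $u$ in the span of $\rho$ and the columns of $\Phi$. By (3.2), $P(\mathscr G^c)\le2e^{-cm_*}$. Condition on a pilot for which $\mathscr G$ holds. Then $g(z_*)\le(11/9)g_0$, so that $\|e(z_*)\|^2\le g_0$. The matrix $Q\equiv(\Phi^TS_*^TS_*\Phi)^{-1}$ satisfies $\|I-Q\|_{\rm op}\le1/9$ and $\|Q\|_{\rm op}^2\le5/4$.

Since $\Delta H^+\Delta^T=\Phi Q\Phi^T$, we obtain from (3.1) that

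$$e(y_{k+1})=(I-Q)e(y_k)-Q\Phi^T(S_k^TS_k-I)d_k,\qquad d_k\equiv\Phi e(y_k)+\rho-a_*.$$

Given the past, the last term has mean zero, and

$$E\|\Phi^T(S_k^TS_k-I)d_k\|^2=\frac{\operatorname{rank}(\Delta)\|d_k\|^2+\|\Phi^Td_k\|^2}{m_k}\le\frac{2q\|d_k\|^2}{m_k}.$$

Condition also on the start of the cycle, and put $D\equiv\|\rho-a_*\|^2$ and $u_k\equiv E\|e(y_k)\|^2$. Then

$$u_{k+1}\le\tfrac1{81}u_k+\tfrac5{64}2^{-k}(u_k+D)\le\tfrac14u_k+\tfrac142^{-k}D.$$

In plan (a), $D=g_0\ge u_0$. In plan (b), $D=u_0$. In both cases induction gives $u_K\le2^{-K}D$. Hence on $\mathscr G$ either plan has $E\{\|e(y)\|^2\mid S_*\}\le\varepsilon g_0/4$. The final check does no harm on $\mathscr G$, since rejection of $y$ implies $g(y)>g(z_*)$.

Whether or not $\mathscr G$ holds, $\|S_*a(\hat z)\|^2\le2\|S_*\rho\|^2$. Thus $g(\hat z)\le2\kappa g_0$, where $\kappa$ is the ratio of the extreme eigenvalues of a standard Wishart matrix $\Sigma$ of order $d\le q+1$ with $m_*$ degrees of freedom. Now $\kappa\le\operatorname{tr}\Sigma\operatorname{tr}\Sigma^{-1}$, and the diagonal elements of $\Sigma$ and $\Sigma^{-1}$ are distributed as $\chi^2_{m_*}$ and $1/\chi^2_{m_*-d+1}$. Their fourth moments give $E\kappa^2\le Cq^4$. The contribution of $\mathscr G^c$ to $Eg(\hat z)$ is therefore at most $Cq^2e^{-cm_*/2}g_0$. This is at most $\varepsilon g_0/2$ for large $C_*$. □

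**4. Optimal numbers of sequential runs.** We now show that no experiment improves on the order in (1.4). We allow the experimenter more than runs. A *measurement* is the exact value of any real linear functional of $(\gamma,\Delta)$, chosen in the light of earlier values. When $f(x,z)=x$, each run is one measurement.

In the next three theorems, $\hat z$ is produced by any randomized procedure using at most $N$ measurements. Probabilities and expectations include the random choice of $(\gamma,\Delta)$. Factors which are not mentioned have zero coefficients.

**THEOREM 4.1.** *Let $q,r$ be arbitrary and $40\le n\le\min(q,r)/2$. Identify $\mathbb R^{2n}$ with $\mathbb C^n$, and let $a(z)=Az-b$, where $A\in\mathbb C^{n\times n}$ and $b\in\mathbb C^n$ have independent standard complex normal entries. Then $g_0=0$ almost surely. If $N\le n^2/40$, then even when $b$ is disclosed,*

$$P\{g(\hat z)>1/100\}\ge1/2.$$

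**THEOREM 4.2.** *Let $q\le n\le r$, and let the first $n$ rows of $(\gamma,\Delta)$ have independent $N(0,1)$ entries. Then $Eg_0\le n$. If $N\le n/2$, then*

$$E\{g(\hat z)-g_0\}\ge q/1620.$$

**THEOREM 4.3.** *Let $n$ be a multiple of $4$ with $q\le n\le r-q$. Let $a(z)=(Mz,\,z-e_1)$, where $M$ is $n\times q$ with independent $N(0,1/n)$ entries. Then $g_0\le1$. If $N\le Jn/4$ for an integer $J$ with $1\le J\le q/272$, then*

$$P\{g(\hat z)-g_0\ge(cq/n)^{J+1}\}\ge1/2.$$

REMARK 4.1. Theorem 4.1 does not rest on a demand for extreme precision. Since $Eg(0)=n$, it says that reducing the variance by a factor of order $n$ already takes order $n^2$ runs. Nor is it essential that $g_0=0$. One further noise factor, with constant coefficient $1/20$, makes $g_0=1/400$ and $Eg(\hat z)\ge3g_0$.

REMARK 4.2. In the case $r\le q$, so far excluded, both $N_1$ and $N_{\rm seq}$ are of order $r^2$. The lower bound is Theorem 4.1. For the upper bound, restrict $z$ to a uniformly random $r$-dimensional subspace, which almost surely preserves the range of $\Delta$, and use the complete crossed array.

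PROOF OF THE LOWER BOUND IN (1.4). Let $N$ be the size of an $\varepsilon$-efficient experiment. Inequality (1.2) may be averaged over any random choice of $(\gamma,\Delta)$. Clearly $N\ge1$, so Theorem 4.1 gives $N\ge cq^2$ for every $q$. This suffices if $r<5q$, and we now assume $r\ge5q$.

Either $N>r/2$, or Theorem 4.2 applies with $n=\max(2N,q)$ and gives $n\ge q/(1620\varepsilon)$. Since $q\le CN$, in both cases

$$N\ge c\min(r,q/\varepsilon).$$

This suffices if $q/\varepsilon\le r$. Otherwise $N\ge cr$. Take $n=4\lfloor(r-q)/4\rfloor\ge2r/5$ and $J=\lceil4N/n\rceil\le CN/r$. Either $J>q/272$, or Theorem 4.3 gives $\varepsilon\ge\frac12(cq/n)^{J+1}$. Hence

$$J\ge c\min\{q,\ \log(1/\varepsilon)/\log(2r/q)\}.$$

Together with $N\ge cr$ and $N\ge cq^2$, this is the required bound. □

In proving the three theorems we may condition on the procedure's own randomization. Matrices carry the Frobenius inner product and norm, unless marked "op", and $P_L$ denotes orthogonal projection onto $L$.

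Suppose that $t$ linear functionals of a real or complex standard normal vector $G$ are measured adaptively. Without loss of information we may orthonormalize the functionals as they are chosen, replacing redundant ones by new ones. By induction on $t$, the observed values are then independent standard normal variables. Given these values, with $L$ the span of the functionals,

$$G\ \text{ is distributed as }\ P_LG+P_{L^\perp}G', \tag{4.1}$$

where $L$ and $P_LG$ are known and $G'$ is a fresh standard normal vector.

PROOF OF THEOREM 4.1. The idea is that too few measurements cannot rule out a nearly singular $A$, whereas a successful procedure would have to do so.

Each real measurement is, apart from a known term, the real part of a complex linear functional of $A$. Disclose the imaginary part too. Once $\hat z$ has been chosen, disclose $A\hat z$. This makes at most $N+n\le n^2/20$ complex measurements. Let $\mathscr F$ be the $\sigma$-field generated by them and by $b$, and put $A_0\equiv P_LA$. Then $E\|A_0\|^2\le n^2/20$.

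If the theorem is false, then for some finite $T$ the event

$$\mathscr E\equiv\{\|A\hat z-b\|\le1/10,\ \|\hat z\|\le T\}\in\mathscr F$$

has probability at least $1/2$. For $\lambda>0$ define

$$F(A)\equiv\log\det(AA^*+\lambda I),\qquad R_1\equiv(AA^*+\lambda I)^{-1},\qquad R_2\equiv(A^*A+\lambda I)^{-1}.$$

For any matrix $B$, differentiation at $\zeta=0$ and the identity $I-A^*R_1A=\lambda R_2$ give

$$\partial_\zeta F(A+\zeta B)=\operatorname{tr}(R_1BA^*),\qquad\partial_{\bar\zeta}\partial_\zeta F(A+\zeta B)=\lambda\operatorname{tr}(B^*R_1BR_2)\ge0. \tag{4.2}$$

The sum of the second expression over an orthonormal basis of matrices $B$ is

$$D\equiv\lambda\operatorname{tr}R_1\operatorname{tr}R_2.$$

For a standard complex normal $\xi$, integration by parts gives $E\{\xi h(\xi)\}=E\,\partial_{\bar\xi}h(\xi)$. Applying this to each entry of $A$, we find that

$$ED=E\operatorname{tr}(R_1AA^*)\le n. \tag{4.3}$$

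We shall derive incompatible bounds for $E(D1_{\mathscr E})$.

For the upper bound, let $\sigma$ be the least singular value of $A$, and $u$ a corresponding unit left singular vector. If $\sigma>1/(10T)$, then $D\le\lambda n^2(10T)^4$. If $\sigma\le1/(10T)$ and $\mathscr E$ occurs, then $|u^*b|\le1/5$. Given $A$, the variable $u^*b$ is standard complex normal, so the last inequality has probability at most $1/25$. By (4.3),

$$\limsup_{\lambda\to0}E(D1_{\mathscr E})\le n/25. \tag{4.4}$$

For the lower bound, condition on $\mathscr F$ and put

$$\varphi(s)\equiv E\{F(A_0+e^sP_{L^\perp}G')\mid\mathscr F\}.$$

By (4.2), this is a subharmonic function of complex $s$. By circular symmetry of $G'$, it depends only on the real part of $s$. It is therefore convex on the real line.

Integration by parts shows that $\varphi'(0)$ is twice the conditional mean of the second expression in (4.2), summed over an orthonormal basis of $L^\perp$. The terms belonging to $L$ are nonnegative, and so

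$$2E(D\mid\mathscr F)\ge\varphi'(0)\ge\tfrac12\{\varphi(0)-\varphi(-2)\}.$$

By (4.1), $\varphi(0)\ge E(\log|\det A|^2\mid\mathscr F)$. By the arithmetic–geometric mean inequality and Jensen's inequality,

$$\varphi(-2)\le n\log n+n\log Z,\qquad Z\equiv\lambda/n+\|A_0\|^2/n^2+e^{-4}.$$

With $\Lambda\equiv\log|\det A|^2-n\log n$, we conclude that

$$4E(D1_{\mathscr E})\ge E(\Lambda1_{\mathscr E})-nE(1_{\mathscr E}\log Z). \tag{4.5}$$

Now $|\det A|^2$ is distributed as a product of independent gamma variables with shapes $1,\dots,n$ [Goodman (1963)]. Writing $\psi$ for the digamma function, we have

$$E\Lambda=\sum_{k=1}^n\psi(k)-n\log n=n\psi(n+1)-n-n\log n\ge-n,$$

and $\operatorname{var}\Lambda=\sum_{k\le n}\psi'(k)\le2n$. Thus $E(\Lambda1_{\mathscr E})\ge-nP(\mathscr E)-(2n)^{1/2}$.

For small $\lambda$, $E(Z\mid\mathscr E)\le\lambda/n+1/10+e^{-4}<e^{-2}$. Hence $E(1_{\mathscr E}\log Z)\le-2P(\mathscr E)$. Substituting into (4.5),

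$$4E(D1_{\mathscr E})\ge nP(\mathscr E)-(2n)^{1/2}\ge n/4.$$

So $E(D1_{\mathscr E})\ge n/16$ for all small $\lambda$, contradicting (4.4). □

PROOF OF THEOREM 4.2. Discard the zero rows and put $G\equiv(\gamma,\Delta)$, with columns numbered $0,\dots,q$. Clearly $Eg_0\le E\|\gamma\|^2=n$. Put $v\equiv(1,\hat z^T)^T$ and $X\equiv\Delta^Ta(\hat z)$, so that $X_j=e_j^TG^TGv$ for $1\le j\le q$.

Condition on the measurements, which fix $v$. The matrix $(ve_j^T+e_jv^T)/2$ has an eigenvalue of modulus at least $\|v\|/2\ge1/2$. As a quadratic form in $G$, $X_j$ has this eigenvalue with multiplicity at least $n$. Its restriction to $L^\perp$ retains the eigenvalue with multiplicity at least $n-N\ge n/2$. By (4.1), the conditional variance of $X_j$ is at least $n/4$.

A polynomial $p$ of degree two in normal variables satisfies $(Ep^4)^{1/4}\le3(Ep^2)^{1/2}$ [Janson (1997), Chapter 5]. Hölder's inequality then gives $E|p|\ge(Ep^2)^{1/2}/9$. Therefore

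$$E\|X\|\ge q^{-1/2}\sum_jE|X_j|\ge(qn)^{1/2}/18.$$

By (2.1), $\|X\|^2\le\|\Delta\|_{\rm op}^2\{g(\hat z)-g_0\}$. The variable $\|\Delta\|_{\rm op}$ has mean at most $2n^{1/2}$ and variance at most 1, so its second moment is at most $5n$. The Cauchy–Schwarz inequality completes the proof. □

PROOF OF THEOREM 4.3. We begin with two lemmas. The first says that the vectors $y$ for which much of $My$ is accurately known must all lie near one subspace of low dimension.

**LEMMA 4.1.** *Let $d\ge1$ be an integer, let $k,\delta>0$, and let $L$ be a space of $n_1\times n_2$ matrices with $\dim L\le dk$. Let $\mathscr Y$ be the set of $y\in\mathbb R^{n_2}$ with $\|y\|\le1$ for which there is a $d$-dimensional subspace $W_y\subseteq\mathbb R^{n_1}$ satisfying*

$$\operatorname{dist}(wy^T,L)\le\delta\|w\|\qquad\text{for all } w\in W_y.$$

*Then some subspace $V$ of dimension at most $4k$ is within distance $2\delta$ of every point of $\mathscr Y$.*

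PROOF. The set $\mathscr Y$ is compact, and we may assume it nonempty. Put $\lambda\equiv\delta^2/k$. Let $\Sigma=\sum_ip_iy_iy_i^T$ maximize $\log\det(\Sigma+\lambda I)$ over the convex hull of $\{yy^T:y\in\mathscr Y\}$. Put $\Gamma\equiv(\Sigma+\lambda I)^{-1/2}$ and $\kappa\equiv\operatorname{tr}(\Gamma\Sigma\Gamma)$. Differentiating towards $yy^T$, as in Kiefer and Wolfowitz (1960), gives

$$\|\Gamma y\|^2\le\kappa\qquad\text{for all } y\in\mathscr Y. \tag{4.6}$$

Let $w_{i1},\dots,w_{id}$ be an orthonormal basis of $W_{y_i}$, and put $B_{ij}\equiv w_{ij}y_i^T\Gamma$. Then $\sum_{i,j}p_i\|B_{ij}\|^2=d\kappa$. The squared distance of each $B_{ij}$ from $L\Gamma\equiv\{B\Gamma:B\in L\}$ is at most $\delta^2/\lambda=k$. For any matrix $B$ of unit norm,

$$\sum_{i,j}p_i\langle B,B_{ij}\rangle^2\le\sum_ip_i\|B\Gamma y_i\|^2=\operatorname{tr}(B\Gamma\Sigma\Gamma B^T)\le1.$$

Summing over an orthonormal basis of $L\Gamma$, we obtain $d\kappa\le dk+\dim L$. Hence $\kappa\le2k$.

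Let $V$ be spanned by the eigenvectors of $\Sigma$ whose eigenvalues exceed $\lambda$. Each contributes more than $1/2$ to $\kappa$, so $\dim V\le4k$. By (4.6), $\operatorname{dist}(y,V)^2\le2\lambda\kappa\le4\delta^2$ for $y\in\mathscr Y$. □

Let $v\equiv(I+M^TM)^{-1}e_1$ be the minimizer of $g$, and note that

$$g(z)-g_0=\|M(z-v)\|^2+\|z-v\|^2,\qquad g_0\le g(0)=1. \tag{4.7}$$

Always $\|v\|\le1$. On the event $\Omega\equiv\{\|M\|_{\rm op}\le3\}$, also $\|v\|\ge1/10$.

For a space $L$ of $n\times q$ matrices, let $s(L,y)$ be the $(n/2)$th largest singular value of the map $w\mapsto P_{L^\perp}(wy^T)$. It satisfies $|s(L,y)-s(L,y')|\le\|y-y'\|$. The second lemma says that $v$ is unlikely to lie near a known subspace while $s(L,v)$ is still large.

**LEMMA 4.2.** *Let $M=M_0+n^{-1/2}P_{L^\perp}G'$, where $M_0$ and $L$ are fixed and $\dim L\le nq/68$. Let $V\subseteq\mathbb R^q$ be a fixed subspace with $\dim V\le q/68$. Put $K\equiv C(n/q)^{1/2}$, with $C$ sufficiently large. Then for every $\delta>0$,*

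$$P\{\Omega,\ \operatorname{dist}(v,V)\le\delta,\ s(L,v)>K\delta\}\le2e^{-q}.$$

PROOF. Call the event $\mathscr E$. If a normal vector $X$, of any mean, has $d$ covariance eigenvalues at least $\sigma^2$, then

$$P(\|X\|\le t)\le\{et^2/(d\sigma^2)\}^{d/2}. \tag{4.8}$$

This follows on multiplying the maximum density of the corresponding projection by the volume of a ball.

*Step 1: $Mv$ also lies near a fixed subspace.* Let $L'$ be the span of $L$ and all matrices $wy^T$ with $y\in V$. Then $\dim L'\le nq/34$. Let $\tilde v$ minimize $g$ over $V$, and put $\tilde w\equiv M\tilde v$. Both are functions of $P_{L'}M$, and $\|\tilde w\|^2\le g(0)=1$.

On $\mathscr E$, (4.7) gives

$$\|\tilde w-Mv\|^2+\|\tilde v-v\|^2\le10\delta^2.$$

Since $M^TMv+v=e_1$, it follows that $\|M^T\tilde w+\tilde v-e_1\|\le10\delta$.

Given $P_{L'}M$, the vector $M^T\tilde w$ is normal. Its covariance eigenvalues are $n^{-1}$ times the squared singular values of the map $y\mapsto P_{L'^\perp}(\tilde wy^T)$. Put $\delta_1\equiv200(n/q)^{1/2}\delta$. If $\lceil q/2\rceil$ of these singular values exceed $\delta_1$, then by (4.8) the conditional probability of $\mathscr E$ is at most $(e/200)^{q/4}\le e^{-q}$.

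Otherwise, $\operatorname{dist}(\tilde wy^T,L')\le\delta_1\|y\|$ on a subspace of dimension $\lceil q/2\rceil$. Apply Lemma 4.1 to the transpose of $L'$, with $d=\lceil q/2\rceil$ and $k=n/17$. It supplies a subspace $U\subseteq\mathbb R^n$ of dimension at most $4n/17$ such that $\operatorname{dist}(\tilde w,U)\le2\delta_1$. This subspace depends only on $L'$ and $\delta_1$, and so is not random.

Put $Z\equiv U\times V$, whose dimension is at most $4n/17+q/68\le n/4$. We have shown that, outside an event of probability at most $e^{-q}$, $\mathscr E$ implies

$$\operatorname{dist}\{(Mv,v),Z\}\le3\delta_1. \tag{4.9}$$

*Step 2: A covering argument whose cost does not depend on $\delta$.* For $p=(w,y)\in\mathbb R^n\times\mathbb R^q$, define

$$X(p)\equiv(w-My,\ M^Tw+y-e_1).$$

This affine map vanishes at $(Mv,v)$, and on $\Omega$ its Lipschitz constant is at most 4. Its linear part is the identity plus a skew-symmetric map. So, for every $M$,

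$$\langle p-p',X(p)-X(p')\rangle=\|p-p'\|^2. \tag{4.10}$$

Let $\mathscr N$ be a maximal $\delta_1$-separated subset of $Z$. Write $K\delta=(K_1+4)\delta_1$, where $K_1$ is an absolute constant which we may make as large as we wish. If $\mathscr E$ and (4.9) hold, some $p=(w,y)\in\mathscr N$ lies within $4\delta_1$ of $(Mv,v)$. That point satisfies

$$\|X(p)\|\le16\delta_1,\qquad s(L,y)\ge K_1\delta_1.$$

Fix any $p\in\mathscr N$ satisfying the second inequality, which is nonrandom. The normal vector $X(p)$ has $n/2$ covariance eigenvalues at least $K_1^2\delta_1^2/n$, because its first block does. Conditioning on $P_ZX(p)$ lowers the covariance by a matrix of rank at most $n/4$, so at least $n/4$ such eigenvalues remain. By (4.8),

$$P\{\|X(p)\|\le16\delta_1\}\le(1024e/K_1^2)^{n/8}\,P\{\|P_ZX(p)\|\le16\delta_1\}. \tag{4.11}$$

By (4.10), any two points of $Z$ at which $\|P_ZX\|\le16\delta_1$ are within $32\delta_1$ of each other. Comparison of volumes shows that, whatever the value of $M$, at most $65^{n/4}$ points of $\mathscr N$ have this property. The probabilities on the right of (4.11) therefore sum to at most $65^{n/4}$. The probability that $\mathscr E$ and (4.9) both hold is thus at most

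$$(65^2\cdot1024e/K_1^2)^{n/8}\le e^{-n}\le e^{-q}$$

for large $K_1$. □

We return to the theorem, and may assume that exactly $Jn/4$ measurements are made. Let $L_j$ be the span of the first $jn/4$ of them. Then $\dim L_j\le nq/1088$ for $j\le J$. Put $\tau_j\equiv(2K)^{-j}/20$. On $\Omega$ we have $s(L_0,v)=\|v\|>\tau_0$. We claim that for $0\le j<J$,

$$P\{\Omega,\ s(L_j,v)>\tau_j,\ s(L_{j+1},v)\le\tau_{j+1}\}\le2e^{-q}. \tag{4.12}$$

On this event, $\operatorname{dist}(wv^T,L_{j+1})\le\tau_{j+1}\|w\|$ for all $w$ in a subspace of dimension at least $n/2$. Impose the $n/4$ linear conditions that $wv^T$ be orthogonal to $L_{j+1}\cap L_j^\perp$. There remains a subspace of dimension at least $n/4$ on which

$$\operatorname{dist}(wv^T,L_j)\le\tau_{j+1}\|w\|.$$

Lemma 4.1, with $d=n/4$ and $k=q/272$, now shows that $v$ lies within $2\tau_{j+1}=\tau_j/K$ of a subspace $V$. This subspace has dimension at most $q/68$ and depends on $L_j$ alone. Condition on the first $jn/4$ measurements, and apply (4.1) and Lemma 4.2. This proves (4.12).

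Finally, condition on all the measurements and apply Lemma 4.2 with $V$ the span of $\hat z$. This is permissible because $q\ge272$, and it gives

$$P\{\Omega,\ s(L_J,v)>\tau_J,\ \|\hat z-v\|\le\tau_{J+1}\}\le2e^{-q}.$$

By (3.2), $P(\Omega^c)\le e^{-n/2}$. Altogether,

$$P(\|\hat z-v\|\le\tau_{J+1})\le e^{-n/2}+2(J+1)e^{-q}\le1/2.$$

Since $\tau_{J+1}^2\ge(cq/n)^{J+1}$, the theorem follows from (4.7). □

**5. Uncontrolled noise case.** Suppose now that the experimenter chooses $(x,z)$ sequentially, but that each run has a fresh, unobserved, standard normal $w$. Then $Y$ is normal with mean $f(x,z)$ and variance $g(z)$. This is the observation model of Carroll and Hall (1990), with normal errors and a quadratic variance function. The argument below follows that given by Shamir (2013) for a quadratic mean.

**THEOREM 5.1.** *If $\varepsilon\le1/4$ and the noise is uncontrolled and unobserved, every $\varepsilon$-efficient sequential experiment has at least $q^2/(144\varepsilon)$ runs.*

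REMARK 5.1. Take $\varepsilon\le1/4$ and $r\ge q/\varepsilon$. By (1.3), setting the noise without experimenting sequentially requires order $q^2/\varepsilon$ runs. By Theorem 5.1, experimenting sequentially without access to the noise requires at least the same order. By (1.4), doing both reduces the order to $q^2+q/\varepsilon$.

PROOF OF THEOREM 5.1. Take $f(x,z)=x$ and $a(z)=(1,z-\theta)$, so that $g_\theta(z)=1+\|z-\theta\|^2$. Let $\theta$ be uniform on $\{-\delta,\delta\}^q$, where $q\delta^2=4\varepsilon\le1$. Then $g_\theta(z)\ge(1+\|z\|^2)/3$.

Reversing the sign of $\theta_j$ changes $g_\theta(z)$ by $4\delta|z_j|$ in absolute value. The Kullback–Leibler divergence between $N(0,s)$ and $N(0,s')$ is at most $(s-s')^2/(2ss')$. So for one run, the divergences associated with the $q$ reversals sum to at most

$$72\delta^2\|z\|^2/(1+\|z\|^2)^2\le18\delta^2.$$

By the chain rule, for $N$ runs they sum to at most $18N\delta^2$. By Pinsker's inequality and Jensen's inequality, the corresponding total variation distances have average at most $3\delta(N/q)^{1/2}$.

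An error in the sign of any coordinate of $\hat z$ adds at least $\delta^2$ to the loss. Hence

$$\varepsilon\ge E\|\hat z-\theta\|^2\ge\tfrac12q\delta^2\{1-3\delta(N/q)^{1/2}\}.$$

Since $q\delta^2=4\varepsilon$, this gives $N\ge q/(36\delta^2)=q^2/(144\varepsilon)$. □
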